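# On the worst-case local convergence rate of the Gradient Sampling method

Claude

*Autonomous unpublished manuscript*

**Abstract** Steepest descent converges linearly on smooth convex functions with quadratic growth. We prove that Gradient Sampling, its standard nonsmooth counterpart, does not inherit this property. For each dimension $n\ge 6$ and each Armijo constant, we construct a maximum of convex quadratics, with quadratic growth, that defeats every admissible choice of the other parameters. From open sets of starting points arbitrarily close to the minimizer, with positive probability, the error after $k$ iterations is at least $k^{-2/(n-3)^2-o(1)}$ for all large $k$. If the sampling radius is reduced at least as fast as the stationarity target, the quadratics can be taken strongly convex. An almost sure upper bound for all convex functions with quadratic growth shows that $1/n^2$ is the correct order of the exponent. For the reduction factors recommended by Helou, Santos and Simões, the worst-case exponent is $(2+o(1))/n^2$.

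**Keywords** nonsmooth optimization · gradient sampling · local convergence · lower bounds · finite max-functions

**Mathematics Subject Classification (2000)** 90C30 · 65K05

## 1 Introduction

The *Gradient Sampling* (GS) method of Burke, Lewis and Overton [1] replaces the gradient by the shortest convex combination of gradients drawn at random near the current iterate. Its global convergence is well understood [2,4], and Kiwiel's nonnormalized version [2] directly extends the Cauchy method. One may therefore ask whether it also has the Cauchy method's linear rate.

Helou, Santos and Simões [3] studied this question for maxima of finitely many smooth functions. They assumed affinely independent active gradients and a second-order condition. They obtained a linear decrease at those iterations in which every active function is sampled (their hypothesis $H_\phi$) and the sample lies close enough to the iterate. Their analysis does not say how often such iterations occur. Gebken [5] later bounded the error in terms of the number of radius reductions, which leaves open the number of iterations between two reductions.

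Results for other methods suggest a positive answer. Davis and Jiang [6] designed a relative of GS that converges nearly linearly under a generic smooth substructure. Lin and Zhang [7] proved that a proximal bundle method converges linearly on every finite maximum of smooth convex functions with quadratic growth. Lewis and Pirani [8] showed that strongly convex piecewise $C^2$ functions satisfy the Goldstein growth condition that underlies fast convergence of related methods.

We show that the answer for GS is negative, and we determine how slow the method can be.

- On one fixed maximum of convex quadratics with quadratic growth, the error can be at least $k^{-2/(n-3)^2-o(1)}$, whatever the sample size $m\ge n$, the backtracking factor and the reduction factors (Theorem 4.1). For the usual reduction factors, the quadratics can be strongly convex.
- On every convex function with quadratic growth, the error is almost surely at most $k^{-c/n^2}$ for large $k$, where $c>0$ depends only on the reduction factors. For the factors proposed in [3], the two exponents agree asymptotically in $n$ (Theorem 4.2).

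For $n=10$ the lower bound is essentially $k^{-2/49}$. This is far slower than the $O(1/k)$ rate of the subgradient method on strongly convex functions. To our knowledge, no sublinear asymptotic lower bound for GS on a fixed function of this class was known.

Some ingredients have antecedents. Asl and Overton [10] analyzed how gradient steps with an inexact line search stall at a ridge. Gebken [9, Appendix A] gave an example in which one useful sample has small probability in high dimension. Lewis and Pirani [8] observed slow convergence of another Goldstein-type method numerically, on functions that violate the growth condition mentioned above. Our strongly convex example satisfies that condition, by [8, Theorem 4.6]. The main difficulty here is to keep the random iterates trapped at *every* scale of a single function. Our upper bound uses the sampling argument of Clarkson [11], in the form given by Gärtner and Welzl [12].

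Section 2 states the algorithm and Section 3 constructs the example. Section 4 proves both bounds. Section 5 draws consequences for the sample size, and Section 6 concludes.

We use the following notation:

- $\operatorname{co}\mathcal X$ is the convex hull of $\mathcal X$;
- $\|\cdot\|$ is the Euclidean norm, and $\mathcal B(x,r)$ is the open ball with center $x$ and radius $r$;
- $e_i$ is the $i$th coordinate vector, and $e$ is the vector of ones.

## 2 GS algorithm

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and let $\mathcal D$ be the set of full measure on which it is differentiable. We study the algorithm of [3] without its stopping test.

**Algorithm 1** (nonnormalized GS).

**Step 0.** Choose $x_0\in\mathcal D$, a sample size $m$, numbers $\epsilon_0,\nu_0>0$ and $\theta_\epsilon,\theta_\nu,\beta,\gamma\in(0,1)$. Set $k=0$.

**Step 1.** Put $x_{k,0}=x_k$. Draw $x_{k,1},\dots,x_{k,m}$ independently and uniformly from $\mathcal B(x_k,\epsilon_k)$.

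**Step 2.** Let $g_k$ be the least-norm element of $\operatorname{co}\{\nabla f(x_{k,j}):0\le j\le m\}$.

**Step 3.** If $\|g_k\|<\nu_k$, set $(x_{k+1},\epsilon_{k+1},\nu_{k+1})=(x_k,\theta_\epsilon\epsilon_k,\theta_\nu\nu_k)$ and go to Step 6. Such an iteration is called *null*. Otherwise keep the radius and the target unchanged.

**Step 4.** Find the largest $t_k\in\{1,\gamma,\gamma^2,\dots\}$ with $f(x_k-t_kg_k)<f(x_k)-\beta t_k\|g_k\|^2$.

**Step 5.** If $x_k-t_kg_k\in\mathcal D$, take it as $x_{k+1}$. Otherwise choose $x_{k+1}\in\mathcal D$ within distance $\min\{t_k,\epsilon_k\}\|g_k\|$ of it, with $f(x_{k+1})\le f(x_k)-\beta t_k\|g_k\|^2$.

**Step 6.** Increase $k$ by one and return to Step 1.

Our results hold for any measurable, nonanticipating rule in Step 5. We call $(x_k,\epsilon_k,\nu_k)$ the *state*, and write $\mathcal F_k$ for the history before the $k$th sample is drawn. When discussing one iteration, we drop $k$ and mark the next values with a plus sign.

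The least-norm property gives
$$\langle\nabla f(x_{k,j}),g_k\rangle\ge\|g_k\|^2,\qquad 0\le j\le m,\tag{1}$$
and every non-null iteration satisfies
$$f(x_+)\le f(x)-\beta t\|g\|^2,\qquad \|x_+-x\|\le 2t\|g\|.\tag{2}$$

If $f$ is a finite maximum of smooth functions $\phi_i$, we call these functions *pieces*. At a point of $\mathcal D$, the gradient of $f$ equals that of any active piece. We assign one active piece to each point. A piece is *sampled* if it is assigned to one of $x_{k,0},\dots,x_{k,m}$.

## 3 Example

The idea is to create a ridge that can be followed only when about $n$ particular pieces are sampled together. At distance $u$ from the minimizer, each of them will occupy a fraction $O(u^{n-3})$ of the sampling ball. We begin with the polytope that encodes the ridge.

Fix $n\ge6$ and $\beta\in(0,1)$, and put $d=n-3$ and $\kappa=(1-\beta)/16$. In $\mathbb R^d$, let $a_i=e_i-e/d$ for $1\le i\le d$. Then $e^Ta_i=0$ and $\|a_i\|<1$. Choose the vertices $b_0,\dots,b_d$ of a simplex that contains the closed ball of radius $2$ centered at $0$, subject to two conditions:

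- (G1) $e^Tb_l\ne0$ for every $l$.
- (G2) Let $I\subset\{1,\dots,d\}$ and $J\subset\{0,\dots,d\}$ satisfy $|I|+|J|\ge d+2$. If $a_i^Tv$ is constant over $i\in I$ and $b_l^Tv$ is constant over $l\in J$, then $v=0$.

It suffices to impose (G2) when $|I|+|J|=d+2$. Since the $a_i$ are affinely independent, each condition says that a nonzero polynomial in $(b_0,\dots,b_d)$ does not vanish. A generic perturbation of a large simplex therefore satisfies both.

Let $M=1+d\max_l\|b_l\|$. In $\mathbb R\times\mathbb R\times\mathbb R^d$, define $d+1$ *hidden* vectors
$$z_0=(1,-\kappa,a_1),\qquad z_1=(1,\kappa,a_1),\qquad z_i=(1,0,a_i)\quad(2\le i\le d),$$
and $d+1$ *visible* vectors
$$z_{d+1+l}=(-M,0,b_l)\qquad(0\le l\le d).$$
The *sign* of a visible vector is the sign of $e^Tb_l$, and both signs occur. An index set is *complete* if it contains all hidden indices and visible indices of both signs. Put $\psi(\xi)=\max_i\langle z_i,\xi\rangle$.

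**Lemma 3.1** *Every $z_i$ is a vertex of $\operatorname{co}\{z_j\}$. Moreover, there is $\omega\in(0,1)$ with the following properties.*

*i) If $S$ is complete, then $\max_{i\in S}\langle z_i,\xi\rangle\ge\omega\|\xi\|$ for all $\xi$.*

*ii) If $S$ is incomplete, every point of $\operatorname{co}\{z_i:i\in S\}$ has norm at least $\omega$. If $S$ has at most $d-1$ hidden indices, this remains true after deleting the second coordinate.*

*iii) For $\xi\ne0$, the set $\{i:\langle z_i,\xi\rangle\ge\psi(\xi)-\omega\|\xi\|\}$ is incomplete and has at most $n$ elements.*

*Proof* Consider the system $\sum\lambda_iz_i=0$, $\sum\lambda_i=1$. Its first coordinate says that the visible weights sum to $1/(M+1)$. Its second coordinate says that $\lambda_0=\lambda_1$. With $\mu=(\lambda_0+\lambda_1,\lambda_2,\dots,\lambda_d)$ and $b=\sum_l\lambda_{d+1+l}b_l$, the last block reads
$$\mu=\frac{M}{d(M+1)}\,e-b.$$
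Summing its entries gives $e^Tb=0$.

Suppose the visible weights are nonnegative. Then both signs carry positive weight. Also $\|b\|<M/(d(M+1))$, so every entry of $\mu$ is positive. Neither conclusion uses the second coordinate. Together with $\lambda_0=\lambda_1$, they prove ii) for small $\omega$.

Now allow weight only on the hidden vectors and on one visible vector of each sign. The equations determine these $d+3$ weights uniquely, and they are all positive. Hence these vectors form a simplex in $\mathbb R^{d+2}$ with $0$ in its interior, which proves i).

The hidden vectors are affinely independent and form the face on which the first coordinate is $1$. The visible vectors are affinely independent and form the face on which it is $-M$. So every $z_i$ is a vertex.

For iii), by compactness of the unit sphere it suffices to consider the exact maximizers at $\xi=(\xi_1,\xi_2,v)\ne0$. They form an incomplete set, because $\psi(\xi)>0$ while the hull of a complete set contains $0$. Suppose there were at least $d+4$ of them. After discarding $z_0$ and $z_1$, at least $d+2$ remain, and they include both hidden and visible vectors. By (G2), $v=0$. Since some $z_i$ with $2\le i\le d$ is maximal, $\xi_2=0$. Its tie with a visible vector then gives $\xi_1=0$, a contradiction. □

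Write $x=(u,y)$ and $y=(w,v)$, with $u\in\mathbb R$, $w=(w_1,w_2)\in\mathbb R^2$ and $v\in\mathbb R^d$. Put
$$G=4/\beta,\qquad B=(2G+1)/\omega,\qquad \xi(x)=(\sigma Buw,\;v),$$
where $\sigma>0$ is chosen below. The pieces are
$$\phi_i(x)=\frac\sigma2u^2+\langle z_i,\xi(x)\rangle+\sigma B^2M^2\|y\|^2,\qquad \phi_*(x)=\frac\sigma2K^2w_2^2,\tag{3}$$
and the two objective functions are
$$f_1=\max_{0\le i\le 2d+1}\phi_i,\qquad f_2=\max\{f_1,\phi_*\}.$$

The first two entries of each $z_i$ form a vector of norm at most $M$, so each $\phi_i$ is strongly convex. Its Hessian has norm at most $\sigma\Lambda$, with $\Lambda$ independent of $\sigma$. Since $\psi\ge0$, we have $f_2\ge f_1\ge\sigma\|x\|^2/2$. Both functions therefore have the unique minimizer $x_*=0$, with value $0$. The role of $\phi_*$ is to force radius reductions when the parameters of GS do not.

The remaining constants are chosen in this order.

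1. Take $\delta\le1/256$ small in terms of $\beta$, $B$, $\Lambda$ and the polytope, and set $K=64/\delta$.
2. Take $\sigma$ small in terms of these quantities. In particular, $\sigma B\le1$ and $\sigma\Lambda<1-\beta$.

Below, "for $\delta$ small" and "for $\sigma$ small" refer to finitely many such requirements. We treat two cases together.

- **Case A.** $f=f_1$, $\theta_\epsilon\le\theta_\nu$ and $\epsilon_0\le\chi\nu_0$, for a number $\chi$ fixed in advance. Here we also require $\chi G\sigma\le\delta/8$. Note that $\epsilon_k\le\chi\nu_k$ for all $k$.
- **Case B.** $f=f_2$, and $\theta_\epsilon,\theta_\nu,\epsilon_0,\nu_0$ are arbitrary.

In both cases $m\ge n$ and $\gamma$ are arbitrary.

The function $f_1$ satisfies the second-order condition of [3] for every multiplier, and $0$ lies in the relative interior of $\partial f_1(x_*)$. What fails is the affine independence of the active gradients.

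## 4 Convergence results

We first prove the lower bound. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $f,m,\beta,\gamma,\theta_\epsilon,\theta_\nu$, but not on the state.

The height above the ridge $\{y=0\}$ is
$$h(x)=f(x)-\sigma u^2/2\ge0.$$
A state is *admissible* if
$$0<u\le1,\qquad \epsilon\le\delta u,\qquad h\le\delta^2\sigma u^2.$$
In such a state, let $D=\operatorname{diag}(\sigma Bu,\sigma Bu,1,\dots,1)$, so that $\xi=Dy$. Lemma 3.1 i) gives $h\ge\omega\|\xi\|\ge\sigma u\|y\|$. Hence
$$\|y\|\le\frac{h}{\sigma u}\le\delta^2u,\qquad K\|w\|\le\frac u4,\qquad \omega\|\xi\|\le h\le C\|\xi\|.\tag{4}$$
For the last bound, note that $\phi_*(x)\le\sigma u^2/32$, so $\phi_*$ is inactive at $x$.

Since $\nabla\phi_i(u,0)=(\sigma u,Dz_i)$, every $x'\in\mathcal B(x,\epsilon)$ satisfies
$$\|\nabla\phi_i(x')-(\sigma u,Dz_i)\|\le E:=\sigma\Lambda(\|y\|+\epsilon)\le2\delta\Lambda\,\sigma u\le\sigma u/2.\tag{5}$$
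Also, because $\sigma\Lambda<1-\beta$, for $g\ne0$ we have
$$\langle\nabla\phi_i(x),g\rangle\ge\tfrac{1+\beta}2\|g\|^2\ \Longrightarrow\ \phi_i(x-tg)<f(x)-\beta t\|g\|^2\quad\text{for all }t\in(0,1].\tag{6}$$

A point is *rare* if its piece is hidden or is $\phi_*$. The first lemma shows that a short nonzero $g$ requires many rare points.

**Lemma 4.1** *In an admissible state, the following hold.*

*i) If $\phi_*$ is sampled, then $\epsilon\ge u/(2K)$.*

*ii) If $\phi_*$ is sampled at points with opposite signs of $w_2$, then $g=0$. Otherwise $\|g\|\ge\sigma u/4$.*

*iii) If $0<\|g\|<G\sigma u$, then at least $d+1$ of the $m+1$ points are rare. If in addition $\phi_*$ is not sampled, the sampled pieces form a complete set.*

*Proof* If $\phi_*$ is active at $x'\in\mathcal B(x,\epsilon)$, then $K|w_2'|\ge u'\ge3u/4$. With (4), this gives i). The gradient of $\phi_*$ at $x'$ lies along the $w_2$-axis, has the sign of $w_2'$, and has norm at least $3\sigma Ku/4$. This proves the first part of ii).

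In the remaining case write $g=(1-\lambda)g'+\lambda g''$. Here $g'$ is a convex combination of gradients of the pieces $\phi_i$, and $\lambda$ is the total weight of $\phi_*$.

If $\lambda\ge1/2$, the $w_2$-entry of $g$ has modulus at least $3\sigma Ku/8-\sigma Bu$. This is at least $G\sigma u$ for $\delta$ small, so ii) and iii) hold.

If $\lambda<1/2$, then (5) shows that the $u$-entry of $g$ is at least $\sigma u/4$, which proves ii). Suppose that a conclusion of iii) fails. Then either $\phi_*$ is not sampled and the sampled set is incomplete, or $\phi_*$ is sampled together with at most $d-1$ hidden pieces. In the second case, delete the $w_2$-coordinate. In both cases, Lemma 3.1 ii) and (5) give
$$\|g\|\ge(\omega\sigma Bu-E)/2\ge G\sigma u.\qquad\square$$

A non-null iteration is *lateral* if $\|g\|\ge G\sigma u$, and *advancing* otherwise. The next lemma shows that lateral movement is paid for by a loss of height, and that advancing steps create little height.

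**Lemma 4.2** *In an admissible state, the following hold.*

*i) A lateral iteration satisfies $h-h_+\ge2\sigma ut\|g\|\ge\sigma u\|x_+-x\|$.*

*ii) An advancing iteration satisfies*
$$\|x_+-x\|\le2G\sigma u,\qquad h_+\le h+2G\sigma^2u^2t,\qquad f(x)-f(x_+)\ge ctu^2.$$

*iii) An advancing iteration with $h\le\delta\sigma u\epsilon$ satisfies $h_+\le h+Ctu\epsilon$.*

*Proof* By (2) and $u_+^2\ge u^2+2u(u_+-u)$,
$$h_+\le h-t\|g\|\,(\beta\|g\|-2\sigma u).$$
Together with (2) and Lemma 4.1 ii), this gives i) and ii).

If $\phi_*$ is sampled, then iii) follows from ii) and Lemma 4.1 i). Otherwise the sampled set $S$ is complete. Write $g=(g_u,g_y)$. By (5), $|g_u-\sigma u|\le E$. For $i\in S$, (1) and (5) then give
$$\langle z_i,Dg_y\rangle\ge\|g\|^2-\sigma ug_u-E\|g\|\ge-2E\|g\|.$$
Applying Lemma 3.1 i) to $-Dg_y$ yields
$$\|Dg_y\|\le2E\|g\|/\omega.\tag{7}$$

Compare an arbitrary piece $\phi_j$ with a sampled one, using (1), (5) and (7). This gives
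$$\langle\nabla\phi_j(x),g\rangle\ge\|g\|^2-\Big(2+\frac4\omega\max_i\|z_i\|\Big)E\|g\|\ge\frac{1+\beta}2\|g\|^2$$
for $\delta$ small, since $E\le8\delta\Lambda\|g\|$. For $\sigma$ small, $K|w_2'|<u'$ at every point within distance $2G\sigma u$ of $x$, so $\phi_*$ is inactive there. By (6), $t=1$.

The hypothesis on $h$ and (4) give $\|Dy\|\le Cu\epsilon$ and $E\le C\epsilon$. By (7), $\|Dg_y\|\le Cu\epsilon$. The perturbation in Step 5 has norm at most $\epsilon\|g\|\le Cu\epsilon$. Hence $\|Dy_+\|\le Cu\epsilon$. It follows that $\|\xi(x_+)\|\le Cu\epsilon$ and $\|y_+\|\le C\epsilon$, so $h_+\le Cu\epsilon$. Since $t=1$, this proves iii). □

A state is *exposed* if $h>\delta\sigma u\epsilon$ or $\epsilon>\delta u/8$. Let $\tau\le\infty$ be the first index at which an advancing iteration occurs in an exposed state. We show that the iterates stay trapped up to time $\tau$, and then that $\tau$ is unlikely to be finite.

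An *epoch* begins at $k=0$ and immediately after each advancing iteration. Let $U_k$ be the value of $u$ at the beginning of the epoch containing $k$.

**Lemma 4.3** *Suppose that*
$$0<u_0\le1/2,\qquad\epsilon_0\le\delta u_0/2,\qquad\nu_0\le u_0,\qquad h_0\le\delta\sigma u_0\epsilon_0/2.\tag{8}$$
*Then every state with $k\le\tau$ is admissible and satisfies*
$$U_k/2\le u_k\le2U_k,\qquad h_k\le C_1u_k\epsilon_k,\tag{9}$$
*for a constant $C_1$. Moreover, for each $s>0$, at most $C$ null iterations $k\le\tau$ have $u_k\in[s,8s]$.*

*Proof* Since $f(x_k)\le f(x_0)\le\sigma u_0^2$, we always have $|u_k|\le\sqrt2\,u_0\le1$. We prove by induction that each epoch starting no later than $\tau$ begins with $U>0$ and
$$\epsilon\le\delta U/2,\qquad\nu\le U,\qquad h\le\delta^2\sigma U^2/4,\qquad h\le C_2U\epsilon,\tag{10}$$
for a constant $C_2$. This holds for the first epoch by (8).

Within an epoch, the states remain admissible and $h$ does not increase as long as $u\ge U/2$. By Lemma 4.2 i), the total displacement during that time is at most
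$$\frac{\delta^2\sigma U^2/4}{\sigma U/2}=\frac{\delta^2U}2.$$
Thus $u$ stays in $[U/2,2U]$ throughout the epoch.

At a null iteration, Lemma 4.1 gives $\nu>\sigma u/4$ or $\epsilon\ge u/(2K)$. Therefore $cu\le\max\{\epsilon,\nu\}\le2u$ at such an iteration. Each null iteration multiplies this maximum by at most $\max\{\theta_\epsilon,\theta_\nu\}$, which proves the bound on their number. In particular, $\epsilon$ decreases by a bounded factor within an epoch, and (9) follows.

Finally, suppose the epoch ends with an advancing iteration before $\tau$. Then $\epsilon\le\delta u/8$, $h\le\delta\sigma u\epsilon$ and $\nu\le\|g\|<G\sigma u$. Lemma 4.2 gives
$$u_+\ge(1-2G\sigma)u,\qquad h_+\le\delta^2\sigma u^2/8+2G\sigma^2u^2,\qquad h_+\le Cu\epsilon.$$
The last constant does not depend on $C_2$. For $\sigma$ small and $C_2$ large, these inequalities give (10) for the next epoch. □

We now estimate the probability of drawing each piece.

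**Lemma 4.4** *There are $\alpha,\bar u>0$ with the following property. Consider an admissible state with $h\le C_1u\epsilon$ and $u\le\bar u$, and let $x'$ be uniform in $\mathcal B(x,\epsilon)$.*

*i) The point $x'$ is rare with probability at most $Cu^d$.*

*ii) Each visible piece is the only active piece at $x'$ with probability at least $c$.*

*iii) Each hidden piece with $\phi_i(x)\ge f(x)-\alpha u\epsilon$ is the only active piece at $x'$ with probability at least $cu^d$.*

*iv) In Case B, if $\epsilon>\delta u/8$, then for either sign of $w_2'$, with probability at least $cu^d$ the point has that sign and $\phi_*$ is its only active piece.*

*Proof* By (4), $\|v\|\le Cu\epsilon$, and $\|w'\|\le C\epsilon$ throughout the ball.

i) We have $a_i^Tv'\le\|v'\|$ and $\max_lb_l^Tv'\ge2\|v'\|$. An active hidden piece therefore forces $\|v'\|\le Cu\|w'\|\le Cu\epsilon$. If $\phi_*$ is active, then $\omega\|v'\|\le\phi_*(x')\le C\epsilon^2\le Cu\epsilon$. In both cases $x'$ lies in a set of volume at most $C\epsilon^3(u\epsilon)^d$.

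ii) The point $b_l$ is a vertex of a simplex whose interior contains every $a_i$. Choose a unit vector $\zeta$ whose inner product with $b_l$ strictly exceeds its inner product with each $a_i$ and each other $b_{l'}$. Consider a ball of radius $c\epsilon$ about $x+(0,0,\epsilon\zeta/2)$, with $c$ small. On it, the piece of $b_l$ exceeds every other $\phi_j$ by at least $c'\epsilon-Cu\epsilon$, for some $c'>0$. There we also have $f_1\ge\omega\|v'\|\ge\omega\epsilon/4$, whereas $\phi_*\le C\epsilon^2$. For $\bar u$ small, the claim follows.

iii) Since $z_i$ is a vertex, there is a unit vector $\zeta$ with $\langle z_i-z_j,\zeta\rangle>0$ for all $j\ne i$. Put
$$x^\circ=x+(0,\ \delta\sigma u\epsilon\,D^{-1}\zeta).$$
Then $\|x^\circ-x\|\le\delta\epsilon$ and $\xi(x^\circ)=\xi(x)+\delta\sigma u\epsilon\,\zeta$. If $\alpha$ is small, $\phi_i$ exceeds every other $\phi_j$ at $x^\circ$ by at least $c'u\epsilon$, for some $c'>0$. On the set
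$$\|(u',w')-(u^\circ,w^\circ)\|\le c\epsilon,\qquad\|v'-v^\circ\|\le cu\epsilon,$$
the vector $\xi$ varies by at most $Ccu\epsilon$. So for $c\le\delta$ small, $\phi_i$ remains strictly largest. There we also have $K\|w'\|\le3K\delta^2u\le3u/4<u'$, so $\phi_*$ is inactive. This set lies in the ball and fills a fraction at least $cu^d$ of it.

iv) Consider the set
$$|u'-u|\le\epsilon/8,\qquad\|w'-w\mp(0,\epsilon/2)\|\le\epsilon/8,\qquad\|v'\|\le cu^2.$$
For $\bar u$ small it lies in the ball. On it, $\pm w_2'\ge3\epsilon/8-\delta^2u\ge\epsilon/4$, so $K|w_2'|\ge2u$ and $\phi_*\ge2\sigma u^2$. For $\delta$ small, $\phi_i(u',w',0)\le\sigma u^2$ for every $i$. Hence $\phi_i(x')\le\sigma u^2+C\|v'\|<2\sigma u^2$ for $c$ small. The volume fraction is at least $c(u^2/\epsilon)^d\ge cu^d$. □

The next lemma is the central step. In an exposed state, a move that corrects the state may itself be very unlikely. However, it needs one rare point fewer than an advance does.

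**Lemma 4.5** *There is $c_1>0$ with the following property. Call an iteration* corrective *if it is null, or if it is lateral with $h-h_+\ge c_1u^2\epsilon$. In every exposed state satisfying the hypotheses of Lemma 4.4, with $\bar u$ small,*
$$\mathbb P(\text{advancing})\le Cu^d\,\mathbb P(\text{corrective}).$$

*Proof* Let $i_0$ be the piece assigned to $x$. Put $j=d$ if it is hidden and $j=d+1$ otherwise. By Lemmas 4.1 iii) and 4.4 i),
$$\mathbb P(\text{advancing})\le Cu^{dj}\le Cu^{d^2}.\tag{11}$$

Suppose first that $\epsilon>\delta u/8$. In Case A no advance is possible, since it would imply $\epsilon\le\chi\nu<\chi G\sigma u\le\delta u/8$. In Case B, Lemmas 4.4 iv) and 4.1 ii) show that the iteration is null with probability at least $cu^{2d}$. Since $d^2\ge3d$, the claim follows.

Suppose now that $h>\delta\sigma u\epsilon$. By (4), $\|\xi\|\ge cu\epsilon$. After decreasing $\alpha$, Lemma 3.1 iii) shows that
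$$A=\{i:\phi_i(x)\ge f(x)-\alpha u\epsilon\}$$
is incomplete and has at most $n$ elements. We may also assume $\phi_*(x)\le f(x)-\alpha u\epsilon$. Form a set $A'$ from $A$ in two steps:

- If $A$ contains every hidden index, remove one of the indices $0,1$, different from $i_0$.
- If $A$ contains no visible index, add one.

Then $|A'|\le n\le m$, and $A'$ has at most $d$ hidden indices. If an index was removed, all visible indices of $A'$ have the same sign, because $A$ is incomplete.

Consider the event that one designated sample point falls in each piece of $A'\setminus\{i_0\}$, and all other sample points fall in one fixed visible piece of $A'$. It prescribes at most $j-1$ hidden sample points. By Lemma 4.4, its probability is at least $cu^{d(j-1)}$. In view of (11), it remains to show that the iteration is corrective on this event.

On this event, Lemma 4.1 gives $\|g\|\ge G\sigma u$, so the iteration is null or lateral. Assume it is lateral. We claim that
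$$\langle\nabla\phi_i(x),g\rangle\ge\tfrac{1+\beta}2\|g\|^2\qquad\text{for all }i\in A.\tag{12}$$
For $i\in A'$, the left side is at least $\|g\|^2-2E\|g\|$ by (1) and (5). This suffices for $\delta$ small.

To handle a removed index, we first show that $\|g\|\ge\sigma Bu/2$ in that case. Suppose not, and let $\lambda$ be the total weight of the visible pieces in $g$. We have $e^Ta_i=0$, while the relevant numbers $e^Tb_l$ are nonzero and have a common sign. Summing the $v$-entries of $g$ therefore gives
$$\lambda\le C(\|g\|+E)\le Cu.$$
The $w_1$-entry of $g$ is then at least $\sigma Bu\,(1-(M+1)\lambda)-E$. This exceeds $\sigma Bu/2$ for $\bar u$ small, a contradiction.

Consequently $\|D(z_0-z_1)\|=2\kappa\sigma Bu\le4\kappa\|g\|$. Comparing the removed piece with its sampled twin, we obtain
$$\langle\nabla\phi_i(x),g\rangle\ge(1-4\kappa)\|g\|^2-2E\|g\|.$$
Since $4\kappa=(1-\beta)/4$, this proves (12) for $\delta$ small.

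By (6) and (12), the pieces in $A$ satisfy the Armijo inequality for every $t\in(0,1]$. All other pieces, including $\phi_*$, lie at least $\alpha u\epsilon$ below $f(x)$. Gradients are bounded near $x$, so these pieces satisfy the Armijo inequality whenever $t\|g\|\le cu\epsilon$. The accepted step thus has
$$t\|g\|\ge\min\{\|g\|,\gamma cu\epsilon\}\ge c'u\epsilon.$$
Lemma 4.2 i) now gives $h-h_+\ge c_1u^2\epsilon$. □

We can now prove the main result.

**Theorem 4.1** *Let $n\ge6$, $\beta\in(0,1)$ and $\chi>0$. Run Algorithm 1 with any $m\ge n$ and any $\gamma\in(0,1)$ in one of the following settings:*

- *on $f=f_2$, with arbitrary $\theta_\epsilon,\theta_\nu,\epsilon_0,\nu_0$;*
- *on $f=f_1$, a maximum of $2n-4$ strongly convex quadratics, with $\theta_\epsilon\le\theta_\nu$ and $\epsilon_0\le\chi\nu_0$.*

*Then every neighborhood of $x_*$ contains a nonempty open set such that, for each $x_0\in\mathcal D$ in this set, the event*
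$$\liminf_{k\to\infty}\ (k\ln^2k)^{2/(n-3)^2}\,[f(x_k)-f(x_*)]>0\tag{13}$$
*has positive probability, and*
$$\liminf_{k\to\infty}\ k^{2/(n-3)^2}\,\mathbb E[f(x_k)-f(x_*)]>0.$$
*Moreover, if $\eta=\max\{\epsilon_0,\nu_0\}$ is small enough, there is a nonempty open set of starting points, within distance $C\eta$ of $x_*$, from which (13) has probability at least $1-C\eta^{n-4}$.*

*Proof* Assume first that (8) holds and $u_0\le\bar u/2$. Then Lemmas 4.3 and 4.4 apply at every $k\le\tau$, and Lemma 4.5 applies whenever the state is also exposed.

*The trap is rarely left.* For $r\ge0$, let $\mathcal K_r$ be the set of indices $k\le\tau$ with
$$4^{-r-1}f(x_0)<f(x_k)\le4^{-r}f(x_0).$$
It is an interval of indices. Since $\sigma u_k^2/2\le f(x_k)\le\sigma u_k^2$, the values $u_k$ on $\mathcal K_r$ lie within a factor $\sqrt8$ of one another, and they are comparable to $s=2^{-r}u_0$. By Lemma 4.3, $\mathcal K_r$ contains at most $C$ null iterations. All its radii are therefore comparable to the first one, say $\bar\epsilon$.

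By Lemma 4.2 ii), the step sizes of the advancing iterations in $\mathcal K_r$ sum to at most $C$. By Lemma 4.2 iii), those before $\tau$ increase $h$ by at most $Cs\bar\epsilon$ in total. The first value of $h$ in $\mathcal K_r$ is also at most $Cs\bar\epsilon$, and $h\ge0$. Each corrective lateral iteration decreases $h$ by at least $cs^2\bar\epsilon$. Hence $\mathcal K_r$ contains at most $C/s$ corrective iterations, on every sample path.

The event that $k\in\mathcal K_r$ and the $k$th state is exposed belongs to $\mathcal F_k$. Conditioning on $\mathcal F_k$, applying Lemma 4.5 and summing over $k$, we get
$$\mathbb P(\tau\in\mathcal K_r)\le Cs^d\,\mathbb E\,\big|\{k\in\mathcal K_r:\text{iteration }k\text{ is corrective}\}\big|\le Cs^{d-1}.$$
Summing over $r$ gives
$$\mathbb P(\tau<\infty)\le Cu_0^{d-1}.\tag{14}$$

*Progress inside the trap is slow.* Put $Z_k=U_k^{-d^2}$ for $k\le\tau$ and $Z_k=0$ otherwise. The value $U_k$ changes only after an advancing iteration, and then $U_{k+1}\ge U_k/4$. By Lemmas 4.1 iii) and 4.4 i), such an iteration has conditional probability at most $CU_k^{d^2}$. Therefore
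$$\mathbb E[Z_{k+1}-Z_k\mid\mathcal F_k]\le C,\qquad\text{so}\qquad\mathbb EZ_k\le Z_0+Ck.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely $Z_{2^j}\le j^22^j$ for all large $j$. On the event $\{\tau=\infty\}$, (9) gives
$$f(x_k)\ge\frac\sigma8\,Z_k^{-2/d^2}.$$
Since $f(x_k)$ is nonincreasing, (13) holds almost surely on this event.

For $u_0$ small, (14) gives $\mathbb P(\tau=\infty)\ge1/2$. Then with probability at least $1/4$ we have both $\tau=\infty$ and $Z_k\le4(Z_0+Ck)$. This proves the bound in expectation.

*Starting points.* If $\eta$ is small, take the open set defined by
$$2\eta/\delta<u_0<4\eta/\delta,\qquad h_0<\delta\sigma u_0\epsilon_0/2.$$
It contains a segment of the ridge, and its points satisfy (8). The last assertion of the theorem follows from (14).

Now let $\epsilon_0,\nu_0$ be arbitrary. Fix a small $U>0$ and put $\bar x=(U,0,0)$. Let $l$ be the first index with $\theta_\epsilon^l\epsilon_0<\delta U/2$ and $\theta_\nu^l\nu_0<U$. For all $x_0$ close enough to $\bar x$, the state $(x_0,\theta_\epsilon^l\epsilon_0,\theta_\nu^l\nu_0)$ satisfies (8), and $\|x_0-\bar x\|<\theta_\epsilon^l\epsilon_0/2$. It suffices to show that the first $l$ iterations are all null with positive probability. At each of them, $\nu\ge U$ or $\epsilon\ge\delta U/2$.

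Since every $z_i$ is a vertex, each $\phi_i$ is the only active piece on open sets arbitrarily close to $\bar x$. Some complete set has $n\le m$ elements, and the convex hull of its gradients at $\bar x$ contains $(\sigma U,0)$. Hence $\|g\|<2\sigma U$ with positive probability. This produces a null iteration when $\nu\ge U$. It also does so in Case A when $\epsilon\ge\delta U/2$, because then $\nu\ge\delta U/(2\chi)\ge2\sigma U$.

In Case B with $\epsilon\ge\delta U/2$, the ball contains the two points $(U,(0,\pm\delta U/8),0)$. Near them $\phi_*$ is the only active piece, so $g=0$ with positive probability. □

We turn to the upper bound, which needs no piecewise structure. Let $f$ be convex and satisfy
$$f(x)-f(x_*)\ge\mu\|x-x_*\|^2\quad\text{whenever }f(x)\le f(x_0),\tag{15}$$
for some $\mu>0$. Let $L\ge\nu_0$ be a Lipschitz constant of $f$ on the $\epsilon_0$-neighborhood of this level set. Constants may now also depend on $x_0,\epsilon_0,\nu_0$.

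**Lemma 4.6** *Let $m\ge n$. In every state, with probability at least $c\nu^{n(n-1)}$, the iteration is null or decreases $f$ by at least $\beta\min\{\nu^2,\gamma\epsilon\nu/2\}$.*

*Proof* For $Y$ uniform in $\mathcal B(x,\epsilon)$ and $g\in\mathbb R^n$, put
$$V(g)=\mathbb P\big(\langle\nabla f(Y),g\rangle<\|g\|^2\big).$$
Suppose that $\|g\|\ge\nu$ and that $\zeta=-g/\|g\|$ fails the test
$$f(x+\epsilon\zeta/2)<f(x)-\beta\|g\|\epsilon/2.\tag{16}$$
Let $\rho=(1-\beta)\nu/(3L)$. Consider the points $x'=x+s\zeta'\in\mathcal D$ with $s\in[\epsilon/2,\epsilon)$, $\|\zeta'\|=1$ and $\|\zeta'-\zeta\|\le\rho$. By convexity,
$$\langle\nabla f(x'),\zeta'\rangle\ge\frac{f(x+\epsilon\zeta'/2)-f(x)}{\epsilon/2}\ge-\beta\|g\|-L\rho.$$
Thus $\langle\nabla f(x'),\zeta\rangle\ge-\beta\|g\|-2L\rho>-\|g\|$, which means $\langle\nabla f(x'),g\rangle<\|g\|^2$. Measuring this set of points gives $V(g)\ge q:=c\nu^{n-1}$.

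Next we use the sampling argument of [11,12]. Extend the actual sample to an independent uniform sequence $Y_1,Y_2,\dots$. For a finite index set $J$, let $g(J)$ be the least-norm element of
$$P=\operatorname{co}\big(\{\nabla f(x)\}\cup\{\nabla f(Y_j):j\in J\}\big).$$
There is always $J'\subset J$ with $|J'|\le n$ and $g(J')=g(J)$. Indeed, if $g(J)\ne0$, it lies on the boundary of $P$, and Carathéodory's theorem applies in a supporting hyperplane. If $g(J)=0\ne\nabla f(x)$, apply the same argument to the point where the ray from $\nabla f(x)$ through $0$ leaves $P$. The case $\nabla f(x)=0$ is trivial.

It follows that at most $n$ indices of $J$ change $g(J)$ when removed. Write $g^N=g(\{1,\dots,N\})$. By (1) and exchangeability,
$$\mathbb E\,V(g^N)\le\mathbb P(g^{N+1}\ne g^N)\le\frac n{N+1}.$$
Take $N=\max\{m,\lceil2n/q\rceil\}$. The event $\{V(g^N)<q\}$ has probability at least $1/2$, and it is invariant under permutations of $Y_1,\dots,Y_N$. Some $n$ of these points determine $g^N$. By symmetry, with probability at least
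$$\frac12\binom Nn^{-1}\ge c\nu^{n(n-1)},$$
this event occurs and $g^n=g^N$. In that case the vector $g^m$ computed by GS also equals $g^N$.

So either $\|g^m\|<\nu$ or (16) holds. In the latter case, convexity shows that every shorter step passes the Armijo test. Hence $t=1$ or $t\|g^m\|\ge\gamma\epsilon/2$, and the stated decrease follows. □

**Theorem 4.2** *Let $f$ be convex and satisfy (15), and let $m\ge n$. Write $\theta_\epsilon=\theta_\nu^{\,p}$ and put $p'=\max\{2-p,\,1,\,p-1\}$. Then, almost surely,*
$$f(x_k)-f(x_*)\le k^{-\frac{\min\{p,2\}}{n(n-1)+p'}+o(1)}.$$

*Proof* At a null iteration, average the subgradient inequalities at the $m+1$ points, using the weights that define $g$. This gives
$$f(x)-f(x_*)\le2L\epsilon+\nu\|x-x_*\|.$$
By (15), it follows that $f(x)-f(x_*)\le4L\epsilon+\nu^2/\mu$.

Let stage $l$ consist of the iterations with target $\nu=\theta_\nu^l\nu_0$. Its radius is a fixed multiple of $\nu^p$. Throughout this stage, the error is therefore at most $C\nu^{\min\{p,2\}}$.

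Each decrease described in Lemma 4.6 is at least $c\nu^{1+\max\{p,1\}}$. So the event of that lemma can occur at most $C\nu^{-p'}$ times in the stage. The expected length of the stage is thus at most $C\nu^{-n(n-1)-p'}$. Summing a geometric series gives the same bound for the expected number of iterations up to its end.

By Markov's inequality and the Borel–Cantelli lemma, almost surely every stage ends, and for all large $l$ each iteration $k$ of stage $l$ satisfies
$$k\le l^2\nu^{-n(n-1)-p'}.$$
Since $l^2=\nu^{-o(1)}$, combining this with the error bound proves the theorem. □

Fix the reduction factors, and consider the best exponent $\varrho_n$ for which an almost sure bound $k^{-\varrho_n+o(1)}$ holds on all convex functions with quadratic growth, from all starting points. For $n\ge6$, the two theorems give
$$\frac{\min\{p,2\}}{n(n-1)+p'}\le\varrho_n\le\frac2{(n-3)^2}.$$
In particular, $\varrho_n=(2+o(1))/n^2$ for every fixed $p\ge2$. In that range, the same holds for the smaller class of maxima of strongly convex quadratics.

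## 5 Practical implications

The choice $\theta_\epsilon=\theta_\nu^{\,p}$ with $p>2$ was proposed in [3] to promote linear decrease. Our theorems show that it does not guarantee a linear rate. They also show that no other choice improves the leading term of the worst-case exponent, and that a larger fixed sample cannot restore linear convergence.

The argument of Lemma 4.2 i) has a consequence even under affine independence. It gives a converse to the main result of [3], showing that $H_\phi$ is necessary for progress along the ridge.

**Proposition 5.1** *Let $f$ be a finite maximum of $C^2$ functions, with bounded level sets and a unique global minimizer $x_*$. Suppose that the active pieces at $x_*$ are $\phi_0,\dots,\phi_r$, where $1\le r<n$. Suppose that their gradients are affinely independent, and that $\sum_i\lambda_i^*\nabla\phi_i(x_*)=0$ for positive weights $\lambda_i^*$ summing to one. Let $T$ be the first iteration at which all these pieces are sampled.*

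*If $\epsilon_0$ is small enough, every neighborhood of $x_*$ contains a nonempty open set of starting points from which*
$$\|x_k-x_*\|\ge\tfrac12\|x_0-x_*\|\qquad\text{for all }k\le T.$$
*Moreover, $T=\infty$ if $m<r$, and in general*
$$\mathbb P(T<k)\le k\exp\big(-r(1-1/r)^m\big).$$

*Proof* Put $\ell=\sum_i\lambda_i^*\phi_i$ and $h=f-\ell\ge0$. The hull of any proper subset of the active gradients misses $0$, and $\nabla\ell(x_*)=0$. So there are $c>0$ and a ball about $x_*$ on which:

- only $\phi_0,\dots,\phi_r$ can be active;
- any convex combination of gradients that omits one of these pieces has norm at least $c$;
- $\ell$ is $(\beta c/4)$-Lipschitz.

Since $f(x_k)\le f(x_0)$, all sampling balls lie in this ball when $x_0$ is near $x_*$ and $\epsilon_0$ is small. For $k<T$, (2) gives
$$h(x_k)-h(x_{k+1})\ge\frac{\beta c}4\|x_{k+1}-x_k\|.$$
The path up to time $T$ therefore has length at most $4h(x_0)/(\beta c)$. The function $h$ vanishes on the manifold where the $r+1$ pieces tie, which has dimension $n-r\ge1$. Hence $4h(x_0)/(\beta c)<\|x_0-x_*\|/2$ defines the required open set.

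At iteration $T$, the $m$ random points must hit the $r$ pieces not assigned to the iterate. This is impossible if $m<r$. In general, let $\pi_1,\dots,\pi_r$ be their conditional probabilities, so that $\sum_i\pi_i\le1$. Multinomial counts are negatively associated [13], so the probability that they are all positive is at most the product of the individual probabilities. By the arithmetic–geometric mean inequality and concavity,
$$\prod_{i=1}^r\big(1-(1-\pi_i)^m\big)\le\big(1-(1-1/r)^m\big)^r\le\exp\big(-r(1-1/r)^m\big).$$
A union bound over the iterations finishes the proof. □

For example, take $f(x)=\max_ie_i^Tx+\|x\|^2/2$, for which $r=n-1$. From the starting points of Proposition 5.1, GS with $m\le n-2$ never approaches the minimizer, whereas $m\ge n$ suffices by Theorem 4.2. With the customary value $m=2n$, the expected time to halve the distance to the minimizer is exponential in $n$.

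## 6 Conclusions

Gradient Sampling does not share the linear rate of the Cauchy method, even on maxima of strongly convex quadratics. Its worst-case rate on convex functions with quadratic growth is $k^{-\Theta(1/n^2)}$. The cause is that pieces which block the line search may occupy a vanishing part of the sampling ball. Bundle methods query the function at their trial points, and they converge linearly on the same examples [7].

The lower bound concerns specific open sets of starting points and degenerate minimizers, and the functions depend on $\beta$. We do not know whether strong convexity can be retained when $\theta_\epsilon>\theta_\nu$. We have also not determined the exact exponent in a fixed dimension, nor its leading constant when $p<2$. Finally, our proof uses a fresh sample at every iteration, so it does not cover variants that retain gradients, such as that of Curtis and Que [14].
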